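# A Short Proof That Pooling Increases Expressivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling layers can lift a graph neural network above the Weisfeiler-Leman (WL) test. The main theorem of Lachi et al. (2025) gives a condition under which they do. If the reduce function is injective and the select function separates two WL indistinguishable graphs, then pooling increases expressivity and is at least as expressive as the select function. The published proof uses two case analyses on multiplicities in nested multisets. In this work, we replace both by one observation: the input features and the assignments can be read back from the pooled features by coordinate projection. The proof takes a few lines and uses no lemma, case distinction, or counting. It holds for every injective reduce function on every class of graphs, and it covers pairs of graphs that the published cases omit.

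## 1 Introduction

Graph neural networks (GNNs) are commonly compared by the pairs of graphs they can tell apart. For message-passing networks, the Weisfeiler-Leman (WL) test is an upper bound, and injective aggregation attains it (Morris et al., 2019; Xu et al., 2019). Hierarchical GNNs also contain pooling layers, which replace a graph by a coarser one. These layers need not obey the WL bound.

Grattarola et al. (2022) describe pooling by a select, a reduce, and a connect function. In this framework, Bianchi & Lachi (2023) give conditions under which pooling loses no expressivity. Lachi et al. (2025), following a workshop paper (Lachi et al., 2023), show that it can gain expressivity. Their main result, Theorem 4.2, obtains this gain from any select function that separates two WL indistinguishable graphs. Later work builds on their framework to process the subgraphs induced by clusters (Sbicego et al., 2026) and to follow invariants along edge contractions (Limbeck et al., 2026).

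The journal proof is the only proof of this theorem that we have seen. It starts from two different inputs and searches for a place where their outputs differ. It does so once for the features and once for the assignments, with two cases each time. In this work, we take a single graph and recover both objects from its pooled features, so that no search is needed.

The ingredients are elementary. Cancelling the injective reduce function is already a step in Lachi et al. (2025, Equation 2). Recovering a statistic of the input from the output is the idea of Bianchi & Lachi (2023, Theorem 1), who recover the sum of the features when the reduction is linear and the assignment matrix has constant positive row sums. Our contribution is that, after the cancellation, two projections give the entire theorem.

## 2 Preliminaries

We use the setting of Lachi et al. (2025). Multisets are written $\{\!\{\cdot\}\!\}$. A graph $\mathcal G=(\mathcal V,\mathcal E,\mathbf H)$ has a finite nonempty node set. Each node $v$ has a feature $\mathbf h_v\in\mathbb R^d$ and a set of neighbors $\mathcal N_v$. The features are arbitrary; in particular, they may be the output of earlier message-passing layers. The *feature multiset* of $\mathcal G$ is

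$$F(\mathcal G)=\{\!\{\mathbf h_v : v\in\mathcal V\}\!\}.$$

Input graphs range over a fixed class $\mathfrak G$, within which all comparisons of expressivity are made. This class may be a countable family of bounded size, as in the original construction of the reduce function, or any other class, including that of all graphs.

### 2.1 Distinguishing Graphs

**Definition 2.1** (Distinguishability). The WL colors are $c_v^{(0)}=\mathbf h_v$ and

$$c_v^{(t)}=\big(c_v^{(t-1)},\{\!\{c_u^{(t-1)}:u\in\mathcal N_v\}\!\}\big).$$

Two graphs are **WL distinguishable**, written $\mathcal G_1\neq_{WL}\mathcal G_2$, if their multisets of colors differ for some $t\ge0$. They are **currently distinguishable**, written $\mathcal G_1\neq_{CD}\mathcal G_2$, if $F(\mathcal G_1)\neq F(\mathcal G_2)$.

Taking $t=0$ shows that $\neq_{CD}$ implies $\neq_{WL}$.

**Definition 2.2** (Comparing expressivity). A graph invariant is **at least as expressive** as another if it separates every pair that the other separates. It is **more expressive** if it also separates a further pair. Two invariants are **incomparable** if each separates a pair that the other does not.

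Hence an invariant is incomparable to or more expressive than WL exactly when it separates some pair $\mathcal G_1=_{WL}\mathcal G_2$.

### 2.2 Pooling Operators

**Definition 2.3** (Pooling). An operator $\mathtt{POOL}=(\mathtt{SEL},\mathtt{RED},\mathtt{CON})$ turns a graph with $n$ nodes into a graph with $k$ supernodes, where $1\le k\le n$ may depend on the graph.

- $\mathtt{SEL}$ returns a matrix $\mathbf S=(s_v^j)\in\mathbb R^{n\times k}$, where $s_v^j$ is the weight of node $v$ in supernode $j$.
- $\mathtt{RED}$ computes the supernode features $\mathbf h_1^P,\dots,\mathbf h_k^P$ from $\mathbf S$ and $\mathbf H$.
- $\mathtt{CON}$ computes the edges between supernodes from $\mathcal G$ and $\mathbf S$.

As a graph invariant, $\mathtt{SEL}$ is the multiset of its unordered columns,

$$A(\mathcal G)=\{\!\{\ \{\!\{s_v^j:v\in\mathcal V\}\!\}\ :\ 1\le j\le k\ \}\!\}.$$

Thus $\mathtt{SEL}$ separates $\mathcal G_1$ and $\mathcal G_2$ if $A(\mathcal G_1)\ne A(\mathcal G_2)$. This is the meaning used in the first display of the original proof. Appendix A shows that the theorem would be false if one compared the matrices up to row and column permutations instead.

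**Definition 2.4** (Injective reduction, M-$\mathtt{RED}$). For a supernode $j$ of $\mathcal G$, let

$$M_j(\mathcal G)=\{\!\{(\mathbf h_v,s_v^j):v\in\mathcal V\}\!\}.$$

$\mathtt{RED}$ is **injective** if $\mathbf h_j^P=f(M_j(\mathcal G))$ for one function $f$ that is injective on the set of all $M_j(\mathcal G)$ with $\mathcal G\in\mathfrak G$. It is an **M-$\mathtt{RED}$** if, in addition, $f(M)=\sum_{x\in M}\phi(x)$ for some $\phi:\mathbb R^d\times\mathbb R\to\mathbb R^{d'}$.

As in the original paper, $M_j(\mathcal G)$ has an entry for every node, including those with $s_v^j=0$.

## 3 Injective Reduce Functions Always Exist

The theorem takes an M-$\mathtt{RED}$ as given, so its proof does not depend on this section. We include the existence statement to keep the account self-contained.

Lachi et al. (2025) obtain it from the positional encoding of Xu et al. (2019), which requires a countable class and a bound on the number of nodes. Linear independence removes both requirements. This device is standard. Wagstaff et al. (2019) use logarithms of primes for multisets over a countable domain, and they also obtain a scalar encoding of finite sets of real numbers.

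**Proposition 3.1.** *For every class $\mathfrak G$ and every $\mathtt{SEL}$, there is an M-$\mathtt{RED}$ with $d'=1$.*

*Proof.* Let $\phi$ map the pairs $(\mathbf h_v,s_v^j)$ that occur injectively into a set $B\subset\mathbb R$ that is linearly independent over $\mathbb Q$, and let it be zero elsewhere. If $\mathfrak G$ is countable, take for $B$ the logarithms of the primes, which are independent by unique factorization. In general, take a basis of $\mathbb R$ over $\mathbb Q$, which has cardinality $|\mathbb R|=|\mathbb R^{d+1}|$. The coefficients of $\sum_{x\in M}\phi(x)$ with respect to $B$ are the multiplicities in $M$, so the sum determines $M$. $\square$

## 4 Two Projections Give the Increase in Expressive Power

**Definition 4.1** (Maintaining and increasing expressivity). $\mathtt{POOL}$ **maintains expressivity** if $\mathcal G_1\neq_{CD}\mathcal G_2$ implies $\mathtt{POOL}(\mathcal G_1)\neq_{CD}\mathtt{POOL}(\mathcal G_2)$. It **increases expressivity** if, in addition, some pair $\mathcal G_1=_{WL}\mathcal G_2$ satisfies $\mathtt{POOL}(\mathcal G_1)\neq_{WL}\mathtt{POOL}(\mathcal G_2)$.

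The following statement contains Theorem 4.2 of Lachi et al. (2025), which is the case of an M-$\mathtt{RED}$. Part (i) is their Proposition 3.2.

**Theorem 4.2.** *Let $\mathtt{POOL}=(\mathtt{SEL},\mathtt{RED},\mathtt{CON})$, where $\mathtt{RED}$ is injective and $\mathtt{CON}$ is arbitrary.*

*(i) $\mathtt{POOL}$ maintains expressivity.*

*(ii) $\mathtt{POOL}$ is at least as expressive as $\mathtt{SEL}$: if $A(\mathcal G_1)\ne A(\mathcal G_2)$, then the pooled graphs are currently distinguishable, and hence WL distinguishable.*

*(iii) If $\mathtt{SEL}$ is incomparable to or more expressive than WL, then $\mathtt{POOL}$ increases expressivity.*

*Proof.* Since $f$ is injective, a supernode feature $y$ determines the multiset of pairs $f^{-1}(y)$. Let $\alpha(y)$ and $\beta(y)$ be the multisets of first and of second coordinates of these pairs. For every graph $\mathcal G$, with $Y=F(\mathtt{POOL}(\mathcal G))$, the definition of $M_j(\mathcal G)$ gives

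$$F(\mathcal G)=\alpha(y)\ \text{ for any } y\in Y,\qquad\qquad A(\mathcal G)=\{\!\{\beta(y):y\in Y\}\!\}.\tag{1}$$

As $Y$ is nonempty and $\alpha,\beta$ do not depend on $\mathcal G$, graphs with the same $Y$ have the same $F$ and the same $A$. This proves (i) and (ii). The hypothesis of (iii) provides a pair $\mathcal G_1=_{WL}\mathcal G_2$ with $A(\mathcal G_1)\ne A(\mathcal G_2)$, so (iii) follows from (i) and (ii). $\square$

### 4.1 The Projections Replace Both Case Analyses

The original proof of (i) argues by contradiction. It distinguishes whether some feature is missing from one graph or occurs in the two graphs with different multiplicities. The first identity in (1) replaces this argument, and it shows that a single supernode already carries the whole feature multiset.

The original proof of (ii) and (iii) considers a WL indistinguishable pair and again has two cases. In the first, an unordered column of one graph does not occur in the other; multiplicities of weights are then compared, using that the graphs have equally many nodes. In the second, the numbers of supernodes differ. The second identity in (1) replaces both cases and assumes nothing about WL or the numbers of nodes. It also covers pairs that belong to neither case.

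**Example 4.3** (A pair outside both cases). Let the columns of $\mathbf S$ be the indicator vectors of the connected components. Write $C_m$ for the cycle of length $m$ and $+$ for disjoint union. Give all nodes the same feature, and take

$$\mathcal G_1=C_3+C_3+C_4+C_5+C_5,\qquad \mathcal G_2=C_3+C_4+C_4+C_4+C_5.$$

Both graphs are 2-regular on 20 nodes, so $\mathcal G_1=_{WL}\mathcal G_2$. Both have five supernodes. The same unordered columns occur in both, namely those with three, four, or five ones. Thus neither original case applies. However, these columns have multiplicities $(2,1,2)$ in $\mathcal G_1$ and $(1,3,1)$ in $\mathcal G_2$. Hence $A(\mathcal G_1)\neq A(\mathcal G_2)$, and Theorem 4.2 separates the pooled graphs.

### 4.2 Pooling Can Separate More Than Its Projections

Equation (1) discards the information of which feature is paired with which weight. The pooled graph keeps it. Since $f$ is injective, $F(\mathtt{POOL}(\mathcal G))$ and

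$$J(\mathcal G)=\{\!\{M_j(\mathcal G):1\le j\le k\}\!\}$$

determine each other. On a graph without edges, WL colors carry only the features. Therefore, if $\mathtt{CON}$ returns no edges,

$$\mathtt{POOL}(\mathcal G_1)\neq_{WL}\mathtt{POOL}(\mathcal G_2)\iff J(\mathcal G_1)\neq J(\mathcal G_2).\tag{2}$$

**Example 4.4** (Equal assignments, different pooled graphs). Select connected components in $C_6+C_3+C_3$, and let $a\ne b$ be two features. In $\mathcal G_1$, put $a$ on the hexagon and $b$ on the triangles. In $\mathcal G_2$, exchange $a$ and $b$.

Each graph has six nodes of each feature, and every node has exactly two neighbors, both with its own feature. By induction, the color of a node at any iteration depends only on its feature, so $\mathcal G_1=_{WL}\mathcal G_2$. The two matrices $\mathbf S$ are identical. Yet $(a,1)$ occurs six times in some $M_j(\mathcal G_1)$ and at most three times in every $M_j(\mathcal G_2)$. Thus $J(\mathcal G_1)\ne J(\mathcal G_2)$, and the pooled graphs are currently distinguishable for every $\mathtt{CON}$.

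A remark after the original theorem states that, without pooled edges, only pairs separated by WL or by $\mathtt{SEL}$ can be separated. Example 4.4 shows that this remark should be replaced by (2).

The example also proves the statement of Theorem 4.4 of Lachi et al. (2025), which asks for a WL indistinguishable pair with equal selections and WL distinguishable pooled graphs under a particular $\mathtt{CON}$. Their own example makes the further point that the pooled edges alone can cause the separation.

## 5 Conclusion

In this work, we reduced the main theorem of Lachi et al. (2025) to the two identities in (1). One projection returns the input features, so expressivity is maintained. The other returns the unordered assignment columns, so every distinction made by the select function survives pooling.

Like the original theorem, the result concerns exact equality of features. Proposition 3.1 makes no claim about continuity, numerical stability, or learnability, and its uncountable case uses the axiom of choice. Theorem 4.2 is independent of that construction and applies to any implementation that is injective on the graphs at hand.

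## A Appendix

This appendix shows that Theorem 4.2 fails if $A(\mathcal G)$ is replaced by the finer invariant "$\mathbf S$ up to row and column permutations".

On simple graphs, create one supernode for each node $j$, with $s_v^j=1$ if $v\in\mathcal N_j\cup\{j\}$ and $s_v^j=0$ otherwise. Let $\mathtt{CON}$ return no edges. With constant features, $C_6=_{WL}C_3+C_3$. The matrix $\mathbf S$ has six distinct columns for $C_6$ and only two for $C_3+C_3$. The finer invariant therefore satisfies the hypothesis of (iii).

For any simple graph, however, $M_j(\mathcal G)$ is determined by $c_j^{(1)}$ and $F(\mathcal G)$. The color lists the features with weight one, and all remaining features have weight zero. Hence WL indistinguishable graphs have the same $J$. By (2), they remain WL indistinguishable after pooling, so this operator does not increase expressivity.
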